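\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}
\def\d{{\rm d}}
\def\nR{n_{\rm R}}

\begin{document}

\title{The Fisher-information capacity of enhanced-by-coincidence transmission\\ by a leaky integrate-and-fire neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Noise correlations can make a stimulus harder to discriminate from a neural population, and yet easier to discriminate from a neuron that reads the population out. This has been shown for particular inputs and fixed readouts. We ask how much correlations of any structure can achieve when the readout is tuned and its firing rate is limited. We consider conditionally Poisson neurons of mean rate $\nu$, with rates scaled by a weak stimulus and count correlations of strength at most $c$. They drive, with equal weights, a leaky integrate-and-fire neuron with time constant $\tau$ and mean rate at most $r\le1/\tau$. In the diffusion approximation, allowing arbitrary auxiliary currents and a decoder that knows the shared fluctuations, we prove that the largest transmitted fraction of the Fisher information of independent inputs is $\min\{1,\ r\tau\log(e/r\tau)+\sqrt{cr/\nu}\}$, up to universal constants. As $r\tau\to0$ we find this fraction exactly. It is $\kappa\sqrt{cr/\nu}$, with $\kappa\approx1.198$, for weak correlations, and it equals one if and only if $cr\ge\nu$. In the same limit, purely additive correlations give a tuned readout no advantage at leading order. For spiking inputs and binned outputs, in a joint limit of many inputs and a fast membrane, the same upper bound holds, so independent inputs transmit a vanishing fraction for every synaptic weight. In that limit we construct weak correlations that destroy most of the input information, while the plain output spike count attains about $80\%$ of the bound.
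\end{abstract}

\maketitle

\section{Introduction}

Cortical neurons share part of their trial-to-trial variability, and these noise correlations often reduce the information that a population carries about a stimulus \cite{zohary,morenobote}. Nevertheless, they can be stronger on trials in which the animal chooses correctly \cite{valente}. A natural explanation is that a downstream neuron with a short integration time responds more strongly to inputs that arrive together \cite{salinas,moreno}.

Valente et al.\ \cite{valente} expressed this idea in a Neural Encoding-Readout Model (NERM), in which doubly stochastic Poisson neurons drive a leaky integrate-and-fire (LIF) neuron. Ib\'a\~nez-Berganza, Bondanelli and Panzeri \cite{ibp} gave an approximate solution for additive Ornstein--Uhlenbeck rate fluctuations. They found that such correlations can raise the signal-to-noise ratio (SNR) of the readout, and they derived necessary conditions for this to happen.

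That analysis leaves two basic questions open. First, the readout is held fixed, and in the regime of enhancement the correlations also make it fire more. The benefit of noise to a threshold device can disappear once the threshold is adjusted \cite{deweese}. Can correlations do anything that a tuned neuron with the same firing rate cannot do without them? Second, only one family of correlations is examined. What is the most that correlations of a given strength can achieve, and which correlations achieve it?

Here we answer both questions for small stimulus differences. We maximize the transmitted Fisher information jointly over the law of the input rate fluctuations and over the tuning of the readout. The maximum follows a square-root law in the correlation strength. The upper bounds allow any temporal or higher-order structure, and they use neither a weak-noise expansion nor a separation of timescales.

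Several earlier results are related. Optimal thresholds and time constants have been computed for detecting coherence or a given spike pattern \cite{kempter,masquelier}; there, the coincidences are themselves the signal. Closest to our question, Ghavami et al.\ \cite{ghavami} used simulations to study how synchrony changes the energetic efficiency with which a neuron transmits a population rate. Transmission of graded signals in pulses was proposed in \cite{sornborger}. Shared gain fluctuations are documented in \cite{goris}, and multiplicative and additive fluctuations are known to affect \emph{encoded} information differently \cite{arandia}. The Fisher information of spiking neurons with prescribed inputs is studied in \cite{stemmler,toyoizumi}. General bounds on Fisher information in terms of transmitted bits \cite{barnes} do not apply here, because an exact spike time carries infinitely many bits. We know of no earlier optimization over all correlation structures.

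We define the model in Sec.~\ref{sec:model}. In Sec.~\ref{sec:results} we state the capacity theorems and interpret them. In Sec.~\ref{sec:enh} we obtain the conditions for enhancement and treat spiking inputs. Sec.~\ref{sec:disc} discusses the results and their limits. All proofs are in the appendices.

\section{Definition of the encoding-readout model and of its capacity}\label{sec:model}

{\bf Encoding.} There are $N$ encoding neurons. Given their rates $(1+\theta)\lambda_i(t)$, they fire as independent Poisson processes. The stimulus is $\theta$, and we study discrimination near $\theta=0$. The vector $(\lambda_i(t))_{t\in\mathbb R}$ is any nonnegative, stationary, measurable process whose law does not depend on $\theta$. Let $\nu$ be the mean rate per neuron, and put
\begin{equation}
\Lambda=N\nu,\qquad g(t)=\frac1\Lambda\sum_i\lambda_i(t),\qquad G(s,t)=\int_s^t g(t')\,\d t' .
\end{equation}
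We call $g$ the population gain; it has mean one. We say that the correlations have \emph{strength at most $c$} if
\begin{equation}\label{eq:c}
\Var G(0,t)\le ct/\nu\qquad\text{for all }t>0 .
\end{equation}
Equivalently, the pooled spike count $n(t)$ has Fano factor at most $1+Nc$ in every window. When $\lambda_i=\nu g$, Eq.~(\ref{eq:c}) says that the covariance of the counts of two neurons is at most $c$ times their mean count. Independent Poisson inputs have $g\equiv1$, and they carry Fisher information $\Lambda T$ in the window $[0,T]$.

{\bf Readout.} The potential $V$ starts at $0$. When it reaches $1$, the readout fires and $V$ is reset to $0$. In the \emph{spiking NERM}, $\d V=-V\d t/\tau+w\,\d n(t)$ with a weight $w>0$. In the \emph{diffusion NERM},
\begin{equation}\label{eq:V}
\d V=\left[-V/\tau+w\Lambda(1+\theta)g(t)+\xi(t)\right]\d t+w\sqrt{\Lambda g(t)}\,\d W ,
\end{equation}
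where $W$ is a Wiener process. The noise amplitude is evaluated at $\theta=0$. Otherwise the quadratic variation of the input would reveal $\theta$ exactly, which spike trains cannot do.

The auxiliary current $\xi$ is very general. Let $\omega$ denote $g$ together with any other random variables that are independent of $W$ and whose joint law with $g$ does not depend on $\theta$. Between output spikes, $\xi$ is any locally integrable function of time, chosen measurably from $\omega$ and the previous output spike times. The neuron may also be switched off for good, at time $0$ or after any spike. This class includes bias currents, colored noise, imposed oscillations and spike-triggered adaptation. The working model of \cite{ibp}, with its white-noise amplitude frozen as above, has $g\equiv1$ and an Ornstein--Uhlenbeck $\xi$. We call correlations of this kind, which enter only through $\xi$, \emph{additive}. We place no constraint on their strength.

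{\bf Efficiency.} Let $J$ be the Fisher information at $\theta=0$ available to a decoder that sees $\omega$ and all output spike times in $[0,T]$. Let $\nR(t)$ be the output spike count. We define
\begin{equation}
\eta=\frac{J}{\Lambda T},\qquad
\eta_{\rm count}=\frac{\big(\partial_\theta\E\,\nR(T)\big)^2}{\Lambda T\,\Var\nR(T)} .
\end{equation}
By the Cram\'er--Rao and data-processing inequalities, $\eta_{\rm count}\le\eta\le1$. An upper bound on $\eta$ therefore applies to every decoder. For two stimuli a small distance $\theta$ apart, the squared SNR per unit time used in \cite{ibp} is $\Lambda\theta^2\eta_{\rm count}$ to leading order.

{\bf Capacity.} A design $(g,w,\xi)$ is \emph{admissible} if it satisfies Eq.~(\ref{eq:c}) and the spike budget $\E\,\nR(T)\le rT$ at $\theta=0$. We always assume $r\tau\le1$ and $T\ge1/r$, and we set
\begin{equation}
x=r\tau,\qquad y=\frac{cr}{\nu},\qquad
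\eta^*(x,y)=\limsup_{T\to\infty}\ \sup_{\rm admissible}\eta ,
\end{equation}
the supremum being taken in the diffusion NERM. The capacity $\eta^*$ depends only on $x$ and $y$, because a change of $N$ can be absorbed in $w$ and $\xi$.

\section{Analytical results on the capacity of the readout LIF neuron}\label{sec:results}

\subsection{The square-root law}

\begin{theorem}\label{th:1}
There is a universal constant $C$ such that, in the diffusion NERM, for all $0<x\le1$ and $y\ge0$,
\begin{equation}\label{eq:law}
\frac1C\min\Big\{1,\ x\log\frac ex+\sqrt y\Big\}\ \le\ \eta^*(x,y)\ \le\ C\min\Big\{1,\ x\log\frac ex+\sqrt y\Big\}.
\end{equation}
The upper bound holds for the efficiency of every admissible design and every $T\ge1/r$. Moreover, $\eta^*(x,y)\ge\min\{1,\sqrt y\}$.
\end{theorem}

The upper bound is proved in Appendix~\ref{app:up1}, and the lower bounds in Appendix~\ref{app:low}.

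\subsection{The exact capacity of a coincidence detector}

When $x\to0$, the membrane forgets its input long before the next output spike. In this limit the capacity can be computed exactly. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $p=1-\Phi(u)$ define
\begin{equation}
\Gamma(p)=p+u\varphi(u)+\frac{\varphi(u)^2}{1-p},\qquad\Gamma(0)=0,\quad\Gamma(1)=1 .
\end{equation}
This is the Fisher information about the mean of a standard normal variable that is reported only when it exceeds $u$. Let $\psi$ be the least concave majorant of $q\mapsto\Gamma(q^2)$ on $[0,1]$, and put $\psi(q)=1$ for $q>1$.

\begin{theorem}\label{th:2}
In the diffusion NERM, for every $y\ge0$,
\begin{equation}
\lim_{x\to0}\eta^*(x,y)=\psi(\sqrt y).
\end{equation}
For all $0<x\le1$ and $T\ge1/r$, every admissible design satisfies $\eta\le\psi(\sqrt y)+Cx^{1/4}$, with a universal constant $C$.
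\end{theorem}

The proof is in Appendices~\ref{app:up2} and \ref{app:low}. Since $\Gamma(p)=O(p\log(1/p))$ as $p\to0$, the ratio $\Gamma(p)/\sqrt p$ attains a maximum $\kappa$ at some $p_*>0$. Hence
\begin{equation}
\psi(\sqrt y)=\kappa\sqrt{cr/\nu}\qquad\text{for }cr/\nu\le p_* .
\end{equation}
Numerically, $\kappa\approx1.198$ and $p_*\approx0.26$. Since $\Gamma$ is continuous and $\Gamma(p)<1$ for $p<1$, the limiting capacity equals one if and only if $cr\ge\nu$.

\subsection{Intuitive interpretation of the square-root law}

Because of the leak, an output spike can report only on input spikes that arrived within a time of order $\tau$ of one another. If the input is spread evenly in time, the output covers a fraction of order $r\tau$ of it. The logarithm in Eq.~(\ref{eq:law}) appears because rare threshold crossings select unusually informative fluctuations.

Correlations can gather the input into brief volleys. If volleys occur at rate $\rho$ and contain a fraction $b$ of all input spikes, then $c\approx\nu b^2/\rho$. One output spike can report on an entire volley, so the budget allows $\rho\approx r$. This gives $b\approx\sqrt{cr/\nu}$, however short $\tau$ is. It pays to use somewhat more volleys and to answer only a fraction $p_*$ of them, since silence is also informative. The theorems show that no other strategy does better as $x\to0$, and that for any $x$ no strategy beats the better of these two by more than a constant factor.

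\section{Noise correlations and enhancement in the encoding-readout model}\label{sec:enh}

\subsection{Additive correlations}

The case $y=0$ means $g\equiv1$, but it still allows additive correlations of any amplitude, timescale and distribution. The estimate behind Theorem~\ref{th:1} gives the leading constant in this case (Appendix~\ref{app:add}).

\begin{proposition}\label{pr:add}
As $x\to0$, $\eta^*(x,0)=(4+o(1))\,x\log(1/x)$. This value is attained to leading order, in long windows, by the spike count of a neuron with independent inputs and a constant current $\xi$.
\end{proposition}

Thus, for weak stimuli and sparse output, any enhancement produced by the additive correlations of \cite{ibp} can be matched at leading order by changing the bias and the weight, with no additional spikes.

\subsection{The conditions for enhancement to survive tuning}

By Theorem~\ref{th:1}, the factor by which correlations increase the capacity is, up to universal constants,
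\begin{equation}
\frac{\eta^*(x,y)}{\eta^*(x,0)}\asymp1+\frac{\min\{1,\sqrt{cr/\nu}\}}{r\tau\log(e/r\tau)} .
\end{equation}
It diverges if and only if
\begin{equation}\label{eq:cond}
r\tau\to0\qquad\text{and}\qquad c\gg\nu r\tau^2\log^2(e/r\tau).
\end{equation}
A large factor also requires large excursions of the population rate. Indeed, if $g\le g_{\max}$, then $\eta\le Cg_{\max}\,x\log(e/x)$ (Appendix~\ref{app:up1}).

\subsection{Spiking inputs and information-limiting correlations}

The designs that attain Theorem~\ref{th:2} use an engineered current $\xi$ and a decoder that knows $g$. In addition, the diffusion approximation can be inaccurate in the regime of interest \cite{ibp}. The next result shows that the enhancement depends on none of these features (Appendix~\ref{app:spk}).

\begin{theorem}\label{th:3}
Consider the spiking NERM, with $\nu$, $r$, $c$ and $T\ge1/r$ fixed. Let $N\to\infty$, and let $\tau$ depend on $N$ in such a way that
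\begin{equation}\label{eq:regime}
r\tau\log N\to0,\qquad r\tau\sqrt N/\log N\to\infty .
\end{equation}
\emph{(a)} Fix finitely many times in $[0,T]$, and let the decoder see $g$ and the values of $\nR$ at these times. For every sequence of admissible gains and weights, the efficiency of this decoder has $\limsup$ at most $\psi(\sqrt y)$. In particular, with independent inputs it tends to zero for every admissible choice of weights.

\emph{(b)} If $0<y\le0.08$, there are rates $\lambda_i=\nu g$ and weights, admissible for large $N$, such that
\begin{equation}
\liminf\eta_{\rm count}\ge0.97\sqrt y,\qquad\limsup\frac{J_{\rm in}}{\Lambda T}\le3.52\sqrt y .
\end{equation}
Here $J_{\rm in}$ is the Fisher information of the complete set of input spike trains.
\end{theorem}

For example, take $cr/\nu=0.01$. In the limit (\ref{eq:regime}), the correlations in (b) remove at least $64\%$ of the information available to an ideal observer of the input. Yet they raise the fraction present in the output spike count from zero to at least $9.7\%$. No admissible design raises it above about $12\%$.

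\section{Discussion}\label{sec:disc}

We have determined how much a leaky neuron with a limited spike budget can benefit from correlations. The mechanism proposed in \cite{valente,ibp} survives a demanding test: information-limiting correlations can outperform independent inputs by an unbounded factor, even after the readout has been tuned. Additive fluctuations cannot produce this advantage. It arises when shared fluctuations gather the stimulus-carrying spikes themselves into volleys.

Eq.~(\ref{eq:cond}) involves only measurable quantities. As a rough guide, one can equate the leading terms $4x\log(1/x)$ and $\kappa\sqrt y$. This gives $c\approx0.008$ for $\nu=r=1$ Hz and $\tau=5$ ms, and $c\approx0.25$ for $\nu=r=5$ Hz and $\tau=10$ ms. These estimates suggest that weak correlations matter most in sparsely firing circuits with fast membranes.

Our results concern small stimulus differences, equal synaptic weights and a single readout neuron. We have not optimized the constant in Theorem~\ref{th:1}. For spiking inputs, the upper bound is proved only at a fixed temporal resolution and in the limit (\ref{eq:regime}). We do not know the capacity for exact output spike times at finite $N$, or for a population of readouts that share their inputs.

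\appendix

\section{The information carried by one first-passage time}\label{app:one}

In Appendices~\ref{app:one}--\ref{app:low} we take $\tau$ as the unit of time. Then $r=x$ and $T\ge1/x$, and Eq.~(\ref{eq:c}) reads $\Var G(0,t)\le vt$ with $v=y/x$. Expectations are taken at $\theta=0$, $\|\cdot\|$ is the $L^2$ norm, and $C$ denotes universal constants.

Given $\omega$, the input is a Gaussian shift model with score $\sqrt\Lambda\,S(T)$, where $S(t)=\int_0^t\sqrt g\,\d W$. The score of a statistic is the conditional expectation of the full score \cite{lecam}. If $\mathcal G_t$ is generated by $\omega$ and the output up to time $t$, it follows that
\begin{equation}\label{eq:proj}
T\eta=\big\|\E[S(T)\mid\mathcal G_T]\big\|^2 .
\end{equation}
For $s\le t$, put $S(s,t)=S(t)-S(s)$ and
\begin{equation}
Y(s,t)=\int_s^te^{t'}\d S(t'),\quad A(s,t)=\int_s^te^{2t'}g\,\d t',\quad B(s,t)=\int_s^te^{t'}g\,\d t',\quad\beta=\frac BA,\quad I=\beta^2A .
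\end{equation}
We set $\beta=e^{-t}$ when $A=0$. Given $\omega$, $A$ is the variance of $Y$, and $B$ is its covariance with $S(s,t)$. The ratio $\beta$ is the average of $e^{-t'}$ over $[s,t]$ with weight $\d A$. So $\beta$ is continuous in $t$ and lies in $[e^{-t},e^{-s}]$, and $I=\beta B$ is nonincreasing in $s$.

Suppose that $\omega$, the past spikes and $V(s)<1$ are known at time $s$. Until the next spike, $V(t)$ is a known continuous function plus $w\sqrt\Lambda\,e^{-t}Y(s,t)$. The next spike time is therefore
\begin{equation}
\sigma=\inf\{t>s:\ Y(s,t)\ge f(t)\},
\end{equation}
with $f$ known and continuous, and $f(s)>0$. In Lemmas~\ref{lem:1} and \ref{lem:2}, $s$, $g$ and $f$ are deterministic. A neuron that has been switched off transmits nothing further, and we omit this trivial case.

\begin{lemma}\label{lem:1}
If $\Pr(\sigma>t)>0$, there is a nondecreasing function $h$ with Lipschitz constant at most $\beta(s,t)$ such that
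\begin{equation}
\E[S(s,t)\mid Y(s,t),\ \sigma>t]=h(Y(s,t)).
\end{equation}
Moreover, $\Var\big(h(Y(s,t))\mid\sigma>t\big)\le I(s,t)$.
\end{lemma}

\begin{proof}
We may assume $A(s,t)>0$. First replace $\{\sigma>t\}$ by an event $E=\{Y_k\le f_k,\ k=1,\dots,n\}$. Here $Y_k=Y(s,t_k)$, $t_n=t$, and the variances satisfy $0<A_1<\dots<A_n$. Any grid can be reduced to this case, since grid points with equal variance give the same variable.

Given $E$ and $Y_{k+1},\dots,Y_n$, the density of $Y_k$ is proportional to
\begin{equation}
\pi_k(z)\exp\left[-\frac{(z-\alpha_kY_{k+1})^2}{2A_k(1-\alpha_k)}\right],\qquad\alpha_k=\frac{A_k}{A_{k+1}},\qquad\pi_k(z)=\Pr(Y_j\le f_j,\ j\le k\mid Y_k=z).
\end{equation}
The function $\pi_k$ is log-concave, because marginals of log-concave functions are log-concave \cite{prekopa}. When $Y_{k+1}$ increases, the law of $Y_k$ increases in the likelihood-ratio order. By log-concavity of $\pi_k$, the law of $Y_k-\alpha_kY_{k+1}$ decreases in that order.

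Run two copies of this backward chain from $Y_n\le Y_n'$, using the same quantile at each step. Then $0\le Y_k'-Y_k\le\alpha_k(Y_{k+1}'-Y_{k+1})$, and hence
\begin{equation}\label{eq:contract}
0\le Y_k'-Y_k\le(A_k/A_n)(Y_n'-Y_n).
\end{equation}
Let $c_k$ be the ratio of the increments of $B$ and $A$ over the $k$-th step, and let $c_{n+1}=0$. The $c_k$ decrease, and
\begin{equation}
\E[S(s,t)\mid Y_1,\dots,Y_n]=\sum_k(c_k-c_{k+1})Y_k,\qquad\sum_k(c_k-c_{k+1})A_k=B(s,t).
\end{equation}
By Eq.~(\ref{eq:contract}), $h_E(z)=\E[S(s,t)\mid Y_n=z,E]$ is nondecreasing and $\beta$-Lipschitz; the backward chain defines it for all real $z$. Given $E$, the density of $Y_n$ is a log-concave function times a Gaussian density of variance $A_n$. Such a density has variance at most $A_n$ \cite{bl}. This proves both claims for $E$.

Finally, $\{\sigma>t\}=\{\max_{[s,t]}(Y-f)<0\}$ is a limit in probability of such events: lower $f$ by $\varepsilon$, refine the grid, and let $\varepsilon\to0$. The functions $h_E$ are equi-Lipschitz, and the identity $\E[h_E(Y);E]=\E[S;E]$ keeps $h_E(0)$ bounded. A subsequence thus converges locally uniformly to some $h$. The variance bound, and the identities $\E[(S-h_E(Y))\chi(Y);E]=0$ for bounded $\chi$, pass to the limit.
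\end{proof}

If $A(s,t)>0$, then $\Pr(\sigma=t)=0$. So either $\sigma$ is deterministic, or $Q(t)=\Pr(\sigma>t)$ is continuous. Put $\mathcal E=0$ in the first case and $\mathcal E=-\log Q(\sigma)$ in the second. In the second case, given $\sigma\le T$, $\mathcal E$ is a unit exponential variable conditioned to lie below $-\log Q(T)$. In both cases,
\begin{equation}\label{eq:exp}
\E[\mathcal E;\sigma\le T]\le\Pr(\sigma\le T),\qquad\E[\mathcal E^2;\sigma\le T]\le2\Pr(\sigma\le T).
\end{equation}
The next lemma charges all the information, including that of silence, to the spike. Its starting point is the hazard decomposition of Fisher information \cite{efron}.

\begin{lemma}\label{lem:2}
With $\beta$, $Y$ and $I$ evaluated at $(s,\sigma)$,
\begin{equation}
\big\|\E[S(s,T)\mid\sigma\wedge T]\big\|^2\le\E\Big[\big(\beta|Y|+\sqrt{2I\mathcal E}\,\big)^2;\ \sigma\le T\Big].
\end{equation}
\end{lemma}

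\begin{proof}
We may assume that $Q$ is continuous. Take a partition $s=t_0<\dots<t_n=T$ and put $Q_k=Q(t_k)$. Let $\Pr_k$, $\E_k$ and $\Cov_k$ denote conditioning on $\sigma>t_{k-1}$. Put $H=\{\sigma\le t_k\}$ and $p=\Pr_k(H)$. Revealing the events $\{\sigma\le t_k\}$ in order gives a martingale of conditional expectations of $S(s,T)$. Its $k$-th increment has second moment
\begin{equation}\label{eq:incr}
Q_{k-1}\frac{\Cov_k(S(s,t_k),1_H)^2}{p(1-p)},
\end{equation}
read as zero if $Q_{k-1}=0$ or $p\in\{0,1\}$. Writing $\beta_k=\beta(s,t_{k-1})$, we claim that
\begin{equation}\label{eq:cov}
0\le\Cov_k(S(s,t_k),1_H)\le\beta_k\Cov_k(Y(s,t_k),1_H).
\end{equation}

To see this, split $S$ and $Y$ at $t_{k-1}$. Given the past and $\sigma>t_{k-1}$, the probability of $H$ is a nondecreasing function of $Y(s,t_{k-1})$. By Lemma~\ref{lem:1}, $h(z)$ and $\beta_kz-h(z)$ are nondecreasing too. Two nondecreasing functions of one variable have nonnegative covariance. This proves Eq.~(\ref{eq:cov}) for the parts before $t_{k-1}$.

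Now let $\chi\ge0$ be a bounded function on $[t_{k-1},t_k]$. Adding $\varepsilon\chi g\,\d t$ to $\d S$ raises $Y$ and makes $H$ more likely. Differentiating the Cameron--Martin formula at $\varepsilon=0$ gives $\Cov_k(\int\chi\,\d S,1_H)\ge0$. The choices $\chi=1$ and $\chi(t)=\beta_ke^t-1$ prove Eq.~(\ref{eq:cov}) for the parts after $t_{k-1}$.

By optional stopping,
\begin{equation}
\Cov_k(Y(s,t_k),1_H)=p(1-p)\big(\E_k[f(\sigma)\mid H]-\E[Y(s,t_k)\mid\sigma>t_k]\big).
\end{equation}
Jensen's inequality applied to $e^{\lambda Y}$, optimized over $\lambda$, bounds the last term by $\sqrt{2A(s,t_k)\log(1/Q_k)}$ in absolute value. So the sum of the terms (\ref{eq:incr}) is at most
\begin{equation}
\sum_k\Pr(t_{k-1}<\sigma\le t_k)\,\frac{Q_k}{Q_{k-1}}\,\beta_k^2\Big(\max_{[t_{k-1},t_k]}|f|+\sqrt{2A(s,t_k)\log(1/Q_k)}\Big)^2 .
\end{equation}
Refine the partition dyadically. The left side converges by martingale convergence. On the right, $\beta$, $f$, $A$ and $Q$ are continuous, and $(Q_k/Q_{k-1})\log(1/Q_k)\le1+\mathcal E$ when $\sigma>t_{k-1}$. Dominated convergence completes the proof.
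\end{proof}

We will also use the following stability property.

\begin{lemma}\label{lem:3}
Let $S$ and $S'$ have fourth moments below a fixed bound, and let $O$ and $O'$ be observations. If $\Pr(|S-S'|>\delta\text{ or }O\ne O')\le\delta$, then $\|\E[S|O]\|^2-\|\E[S'|O']\|^2$ tends to zero uniformly as $\delta\to0$.
\end{lemma}

\begin{proof}
We have $\|\E[S|O]\|^2=\E S^2-\min_F\E(S-F(O))^2$. Restricting to $|F|\le M$ changes the minimum by an amount that vanishes uniformly as $M\to\infty$: take for $F$ the conditional expectation of $S$ truncated at $\pm M$. For $|F|\le M$, replacing $(S,O)$ by $(S',O')$ changes both expectations by an amount that vanishes uniformly with $\delta$.
\end{proof}

\section{Derivation of the upper bound in Theorem~\ref{th:1}}\label{app:up1}

Define the filtered gain
\begin{equation}
\bar G(t)=\int_{-\infty}^te^{t'-t}g(t')\,\d t'=\int_0^\infty e^{-\ell}\,G(t-\ell,t)\,\d\ell .
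\end{equation}
Then $\E\bar G=1$ and $B(0,t)\le e^t\bar G(t)$. By Jensen's inequality, $\Var\bar G\le\int_0^\infty e^{-\ell}v\ell\,\d\ell=v$.

{\bf Reduction to one spike per unit interval.} Put $s_0=0$. Let $\sigma_i$ be the first spike after $s_{i-1}$, and let $s_i=\lceil\sigma_i\rceil$. Add to $\mathcal G_T$ the increments of $W$ on each interval $[\sigma_i,s_i\wedge T]$. This can only increase the right side of Eq.~(\ref{eq:proj}), and it makes $V(s_i)$ known.

Split $S(T)$ at the times $\sigma_i$ and $s_i$. The data after $\sigma_i$ are functions of the data up to $\sigma_i$ and of fresh increments of $W$. So they do not change the conditional expectation of any earlier piece of $S$, and the conditional expectations of the pieces are orthogonal martingale differences. Lemma~\ref{lem:2} gives
\begin{equation}\label{eq:master}
T\eta\le\E\sum_i\Big[\big(\beta_i|Y_i|+\sqrt{2I_i\mathcal E_i}\,\big)^2+G(s_i-1,s_i)\Big].
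\end{equation}
Here $\beta_i$, $Y_i$ and $I_i$ are evaluated at $(s_{i-1},\sigma_i)$. The sum runs over $\sigma_i\le T$, so its expected number of terms is at most $xT$.

{\bf Locating the information of each spike.} For integers $j\ge0$, put $\bar G_j=\bar G(j+2)$ and
\begin{equation}
\zeta_j=\big(e^{2j+4}\bar G_j\big)^{-1/2}\sup\big\{|Y(s,t)|:\ 0\le s\le t,\ A(0,t)\le e^{2j+4}\bar G_j\big\},
\end{equation}
with $\zeta_j=0$ if $\bar G_j=0$. Given $\omega$, $Y(0,\cdot)$ is a Wiener process run with the clock $A(0,\cdot)$. So $\zeta_j$ is stochastically smaller than $2\max_{[0,1]}|W|$, and the reflection principle gives $\E[e^{\zeta_j^2/16}\mid\omega]\le3$.

Fix $i$, and write $s=s_{i-1}$ and $\sigma=\sigma_i$. If $A(s,\sigma)=0$, the squared term in Eq.~(\ref{eq:master}) vanishes. Otherwise let $j=j_i=\lfloor-\log\beta_i\rfloor$. Since $e^{-\sigma}<\beta_i<e^{-s}$, we have $s_{i-1}\le j_i<s_i$. The $j_i$ are therefore distinct integers in $[0,T)$, of which there are at most $2T$. Next,
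\begin{equation}
e^{-j-1}A(s,\sigma)\le B(s,\sigma)\le B(s,j+2)+e^{-j-2}A(s,\sigma),
\end{equation}
so that $A(s,\sigma)\le e^{j+2}B(s,j+2)$. Also $A(0,s)\le e^{j+2}B(0,s)$. Adding these bounds gives $A(0,\sigma)\le e^{2j+4}\bar G_j$. Since $\beta_i\le e^{-j}$, we obtain
\begin{equation}\label{eq:local}
\beta_i^2Y_i^2\le e^4\,\bar G_{j_i}\zeta_{j_i}^2,\qquad I_i\le e^4\,\bar G_{j_i}.
\end{equation}

{\bf Summation.} Use the inequality $\zeta^2\le k+16e^{(\zeta^2-k)/16}$ with $k=16\log(1/x)$, together with Eq.~(\ref{eq:exp}). This gives
\begin{equation}\label{eq:base}
\E\sum_i(\zeta_{j_i}^2+\mathcal E_i)\le CTx\log(e/x).
\end{equation}
Because the $j_i$ are distinct, the Cauchy--Schwarz inequality gives
\begin{align}
\E\sum_i|\bar G_{j_i}-1|\,\zeta_{j_i}^2&\le(xT)^{1/2}\Big(\sum_{0\le j<T}\E(\bar G_j-1)^2\zeta_j^4\Big)^{1/2}\le CT\sqrt{xv},\\
\E\sum_i|\bar G_{j_i}-1|\,\mathcal E_i&\le(2xT)^{1/2}(2Tv)^{1/2}.
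\end{align}
In the same way, $\E\sum_iG(s_i-1,s_i)\le xT+(xT)^{1/2}(2Tv)^{1/2}$. Insert these bounds in Eqs.~(\ref{eq:master}) and (\ref{eq:local}), using $\bar G\le1+|\bar G-1|$ and $xv=y$. We obtain $\eta\le C[x\log(e/x)+\sqrt y]$. Together with $\eta\le1$, this is the upper bound in Theorem~\ref{th:1}.

If $g\le g_{\max}$, then $\bar G\le g_{\max}$, and Eq.~(\ref{eq:base}) gives $\eta\le Cg_{\max}x\log(e/x)$.

\section{Derivation of the upper bound in Theorem~\ref{th:2}}\label{app:up2}

We cut time at moments when the potential remembers little about the stimulus. We then compare each resulting cell with one censored Gaussian observation.

{\bf Cutting times.} Choose $\Delta\in[x^{-1/2},2x^{-1/2}]$ such that $L=T/\Delta$ is an integer. For $l,j=1,\dots,L$ put
\begin{equation}
\hat t_l=T\wedge\inf\{t\ge l\Delta:\ G(l\Delta,t)\ge\bar G(l\Delta)\},\qquad t_j=\min_{l\ge j}\hat t_l,\qquad t_0=0 .
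\end{equation}
These times depend only on $g$. The $t_j$ are nondecreasing, with $j\Delta\le t_j\le\hat t_j$ and $t_L=T$. The masses $a_j=G(t_{j-1},t_j)$ satisfy $a_j\le G((j-1)\Delta,j\Delta)+\bar G(j\Delta)$. Therefore
\begin{equation}\label{eq:mass}
\sum_j\E a_j=T,\qquad\|a_j\|\le\sqrt{\Delta^2+v\Delta}+\sqrt{1+v}\le(1+\Delta^{-1/2})\sqrt{\Delta^2+v\Delta}.
\end{equation}
Suppose $\hat t_l<T$, and write $m=\bar G(l\Delta)$ and $A'=A(l\Delta,\hat t_l)$. Then $A'\ge e^{2l\Delta}m$, and by Cauchy--Schwarz $B(0,\hat t_l)\le e^{l\Delta}m+\sqrt{A'm}\le2\sqrt{A'm}$. Hence
\begin{equation}\label{eq:cut}
I(0,\hat t_l)\le4\bar G(l\Delta).
\end{equation}

The martingale $\E[S(t)|\mathcal G_t]$ has increment $D_j+R_j$ over the $j$-th cell, where
\begin{equation}
D_j=\E[S(t_{j-1},t_j)\mid\mathcal G_{t_j}],\qquad R_j=\E[S(t_{j-1})\mid\mathcal G_{t_j}]-\E[S(t_{j-1})\mid\mathcal G_{t_{j-1}}].
\end{equation}
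By orthogonality of the increments and Minkowski's inequality,
\begin{equation}\label{eq:DR}
\sqrt{T\eta}\le\Big(\sum_j\|D_j\|^2\Big)^{1/2}+\Big(\sum_j\|R_j\|^2\Big)^{1/2}.
\end{equation}

{\bf Information carried across a cut.} Write $t=t_{j-1}$. The output after $t$ is determined by $\mathcal G_t$, $V(t)$ and fresh increments of $W$. Thus
\begin{equation}
\|R_j\|^2\le\E\Var\big(\E[S(t)\mid\mathcal G_t,V(t)]\ \big|\ \mathcal G_t\big).
\end{equation}
Let $s$ be the last spike time up to $t$, or $0$ if there is none. Given $\mathcal G_t$, the noise on $[s,t]$ is Wiener noise conditioned to produce no spike, and it is independent of the earlier noise. Knowing $V(t)$ then amounts to knowing $Y(s,t)$. By Lemma~\ref{lem:1}, the conditional variance is at most $I(s,t)\le I(0,t)$.

Empty cells have $R_j=0$. The other cells start at $0$ or at distinct times $\hat t_l<T$. So Eq.~(\ref{eq:cut}) gives $\sum_j\|R_j\|^2\le4T/\Delta$.

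{\bf Information acquired within a cell.} Condition on $\omega$ and on $W$ up to $t=t_{j-1}$; this can only increase $\|D_j\|$. If $a_j>0$, put $Z=S(t,t_j)/\sqrt{a_j}$. Within the cell, $Y(t,\cdot)$ is the sum of $ZB(t,\cdot)/\sqrt{a_j}$ and a process independent of $Z$. Since $B\ge0$, the probability $\pi(z)$ of no spike in the cell, given $Z=z$, is nonincreasing. We can therefore write $\pi(z)=\Pr(U>z)$ for almost every $z$, with an auxiliary variable $U\in[-\infty,\infty]$.

Silence is a single outcome, and on its complement the decoder can at best learn $Z$. So the conditional expectation of $Z$ given the output has second moment at most
\begin{equation}
\E[Z^2(1-\pi(Z))]+\frac{(\E[Z\pi(Z)])^2}{\E\pi(Z)}
=\E[Z^2;Z\ge U]+\frac{(\E\varphi(U))^2}{\E\Phi(U)}\le\E\,\Gamma(p_j),
\end{equation}
where $p_j=1-\Phi(U)$ and the last step is the Cauchy--Schwarz inequality. Set $p_j=0$ if $a_j=0$. The mean of $p_j$ is at most the probability of a spike in the cell. Removing the conditioning, we get
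\begin{equation}
\|D_j\|^2\le\E\big[a_j\,\psi(\sqrt{p_j})\big],\qquad\sum_j\E p_j\le xT .
\end{equation}
The function $\psi$ is concave and nondecreasing. Apply Jensen's inequality with the weights $a_j/T$, then Cauchy--Schwarz and Eq.~(\ref{eq:mass}):
\begin{equation}
\frac1T\sum_j\|D_j\|^2\le\psi\Big(\frac1T\sum_j\E\,a_j\sqrt{p_j}\Big)\le\psi\Big((1+\Delta^{-1/2})\sqrt{y+x\Delta}\Big).
\end{equation}
Now $\psi$ is $\kappa$-Lipschitz, $\psi\le1$, and $\psi((1+\varepsilon)q)\le(1+\varepsilon)\psi(q)$. With our choice of $\Delta$, Eq.~(\ref{eq:DR}) gives $\eta\le\psi(\sqrt y)+Cx^{1/4}$.

\section{Additive correlations: proof of Proposition~\ref{pr:add}}\label{app:add}

{\bf Upper bound.} For $g\equiv1$ we have $\beta(s,t)=2/(e^s+e^t)$ and $I\le2$. The process $X(t)=e^{-t}Y(0,t)$ is an Ornstein--Uhlenbeck process of variance at most $1/2$, and
\begin{equation}
\beta(s,t)|Y(s,t)|=2\,\frac{|e^tX(t)-e^sX(s)|}{e^t+e^s}\le2\max\{|X(s)|,|X(t)|\}.
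\end{equation}
Let $X_j^*=\max_{[j,j+1]}|X|$. By Gaussian concentration of suprema \cite{borell}, $\E\exp(\gamma X_j^{*2})\le C_\gamma$ for every $\gamma<1$, uniformly in $j$. The $s_{i-1}$ are distinct integers, and the $\sigma_i$ lie in distinct unit intervals. With $k=\gamma^{-1}\log(1/x)$ it follows that
\begin{equation}
\E\sum_i\beta_i^2Y_i^2\le4kxT+8\sum_{0\le j<T}\E(X_j^{*2}-k)_+\le4\gamma^{-1}xT\log(1/x)+C_\gamma'xT .
\end{equation}
The sums of $I_i\mathcal E_i$ and of $G(s_i-1,s_i)$ in Eq.~(\ref{eq:master}) have mean $O(xT)$. Minkowski's inequality, followed by $\gamma\uparrow1$, gives the upper bound.

{\bf Lower bound.} This is a standard rare-firing calculation; compare \cite{stemmler}. Take $\xi=-w\Lambda$ and $w=1/(u\sqrt\Lambda)$. Then $X=uV$ obeys $\d X=(-X+\delta)\d t+\d W$ with $\delta=\sqrt\Lambda\,\theta$, threshold $u$ and reset $0$. Put $\varrho(z)=2e^{z^2}\int_{-\infty}^ze^{-z'^2}\d z'$. The mean interspike interval, and its variance at $\delta=0$, are \cite{siegert,brunel}
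\begin{equation}
\mathcal T(\delta)=\int_{-\delta}^{u-\delta}\varrho(z)\,\d z,\qquad\mathcal V=2\int_0^ue^{z^2}\int_{-\infty}^ze^{-z'^2}\varrho(z')^2\,\d z'\,\d z .
\end{equation}
By renewal-reward theory \cite{smith}, as $T\to\infty$ the mean of $\nR(T)$, its variance and its covariance with $S(T)$ are asymptotic to $T/\mathcal T$, $T\mathcal V/\mathcal T^3$ and $-T\mathcal T'/\mathcal T^2$. Hence $\eta_{\rm count}\to\mathcal T'^2/(\mathcal T\mathcal V)$.

As $u\to\infty$ we have $\varrho(u)\sim2\sqrt\pi e^{u^2}$. It follows that $\mathcal T\sim\sqrt\pi e^{u^2}/u$, $|\mathcal T'|\sim2u\mathcal T$ and $\mathcal V\sim\mathcal T^2$. Choose $u$ so that $\mathcal T=1/x+1$. The design is admissible for large $T$, and its efficiency is asymptotic to $4u^2/\mathcal T\sim4x\log(1/x)$.

\section{Volley codes: the lower bounds in Theorems~\ref{th:1} and \ref{th:2}}\label{app:low}

{\bf One scheme.} Fix $a>0$ and $p=1-\Phi(u)\in(0,1]$. Let $g$ have period $a$ and a uniformly random phase, with all the mass $a$ of each period in one short volley. Over a window of length $t<a$, $G$ lies in $[0,a]$ and has mean $t$. Whole periods add no variance, so $\Var G(0,t)\le at$ for all $t$.

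Through $\xi$ we can move the threshold seen by $Y(0,t)$ along any absolutely continuous path between spikes. We keep it high, except just after each volley, when $g=0$ and $Y(0,t)$ is constant. There we sweep it down to $u$ standard deviations of $Y(0,t)$, and we raise it again when the sweep ends or the neuron fires. A spike then occurs with probability $p$, and its time reveals $Y(0,t)$. This is a form of phase coding \cite{hopfield}.

After any spike outside a sweep we switch the neuron off. For fixed $T$, the probability of such a spike can be made arbitrarily small. So can the error from using a finite sweep when $u=-\infty$. By Lemma~\ref{lem:3} we may ignore both. Below we first let the volley width tend to zero, and then let $T\to\infty$. The firing rate tends to $p/a$.

Let $\sqrt a\,Z_k$ be the increment of $S$ over the $k$-th volley. If $p=1$, the output determines every $Z_k$, and the efficiency tends to $1$.

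For $p<1$, let $\Xi_k$ be the standardized value of $Y(0,t)$ after the $k$-th volley. It is proportional to $\sum_{l\le k}e^{-a(k-l)}Z_l$, so
\begin{equation}
\Cov\Big(\Xi_k,\sum_lZ_l\Big)\ge\sqrt{1-e^{-2a}},\qquad0\le\Cov(\Xi_k,\Xi_l)\le e^{-a|k-l|}.
\end{equation}
Let $h_p(z)=z$ for $z\ge u$, and $h_p(z)=-\varphi(u)/\Phi(u)$ otherwise. For a standard normal $Z$ we have $\E h_p(Z)=0$ and $\E h_p(Z)^2=\E Zh_p(Z)=\Gamma(p)$. The output determines $F=\sum_{k\le n}h_p(\Xi_k)$, where $n\sim T/a$ is the number of volleys. Functions of two jointly Gaussian variables are no more correlated than the variables themselves \cite{gebelein}. Therefore
\begin{equation}
\Cov(F,S(T))\ge n\sqrt{a(1-e^{-2a})}\;\Gamma(p),\qquad\Var F\le n\,\Gamma(p)\,\frac{1+e^{-a}}{1-e^{-a}} .
\end{equation}
Since $T\eta\ge\Cov(F,S(T))^2/\Var F$, the limiting efficiency is at least $(1-e^{-a})^2\,\Gamma(p)$.

{\bf Mixtures.} Let $y>0$ and $0<q<\min\{1,\sqrt y\}$. Take probabilities $\mu_1+\mu_2=1$ and $p_1,p_2\in[0,1]$ with $\sum_l\mu_l\sqrt{p_l}=q$. With probability $\mu_l$, use the scheme with parameters $p_l$ and $a_l=\sqrt{yp_l}/x$. If $p_l=0$, use $g\equiv1$ and a silent neuron. The choice of scheme is part of $\omega$. Each scheme has mean gain one, and
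\begin{equation}
\sum_l\mu_la_l=q\sqrt y/x<v,\qquad\sum_{l:\,p_l>0}\mu_lp_l/a_l=qx/\sqrt y<x .
\end{equation}
So the mixture is admissible for large $T$, and its efficiency is the average of the two efficiencies.

The choice $p_1=1$, $p_2=0$ has efficiency $q$. Hence $\eta^*(x,y)\ge\min\{1,\sqrt y\}$. Proposition~\ref{pr:add} and monotonicity in the spike budget give $\eta^*(x,y)\ge\eta^*(x,0)\ge C^{-1}x\log(e/x)$ for all $x\le1$. This completes the proof of Theorem~\ref{th:1}.

By the definition of $\psi$, we can instead choose $\mu_l$ and $p_l$ so that $\sum_l\mu_l\Gamma(p_l)=\psi(q)$. As $x\to0$, every nonzero $a_l$ diverges, so $\liminf\eta^*(x,y)\ge\psi(q)$. Letting $q\uparrow\min\{1,\sqrt y\}$ completes the proof of Theorem~\ref{th:2}.

\section{The spiking model: proof of Theorem~\ref{th:3}}\label{app:spk}

We return to fixed units of time. The conditions (\ref{eq:regime}) say that $\tau\log\Lambda\to0$ and $\Lambda\tau\gg\sqrt\Lambda\log\Lambda$. We measure the potential in units of $w$, so that the threshold is $K=1/w$. After a reset at time $s$, and until the next spike, the potential is
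\begin{equation}
U(s,t)=\int_{(s,t]}e^{-(t-t')/\tau}\,\d n(t').
\end{equation}
It is nonincreasing in $s$. Given $g$, the score of the input is $\sqrt\Lambda\,\tilde S$, where $\tilde S=(n(T)-\Lambda G(0,T))/\sqrt\Lambda$. Its fourth moment $\E\tilde S^4=3\E G(0,T)^2+T/\Lambda$ is bounded, by Eq.~(\ref{eq:c}).

\subsection{Upper bound}

{\bf The threshold is large.} Any $\lceil eK\rceil$ inputs within a time $\tau$ force an output spike. Thus $rT\ge\lfloor T/\tau\rfloor(\Lambda\tau/\lceil eK\rceil-1)$. For large $N$ this implies $K\ge\Lambda\tau/4\gg\sqrt\Lambda\log\Lambda$.

{\bf Coupling.} A unit-rate Poisson process $\Pi$ and a Wiener process $W_0$ can be coupled so that $\limsup_{z\to\infty}|\Pi(z)-z-W_0(z)|/\log z\le C$ almost surely \cite{kmt,kurtz}. Take them independent of $g$, and put
\begin{equation}
n(t)=\Pi(\Lambda G(0,t)),\qquad S(t)=\Lambda^{-1/2}W_0(\Lambda G(0,t)).
\end{equation}
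Given $g$, $S$ has the law of $\int\sqrt g\,\d W$. By the inequalities of Markov and Doob, $G(0,T)$ and $\max_{[0,T]}|S|$ are below $\log\Lambda$ with probability tending to one. Hence also $\max_{[0,T]}|n-\Lambda G-\sqrt\Lambda S|=O(\log\Lambda)$ with probability tending to one.

Integration by parts gives $|\int_{(s,t]}e^{-(t-t')/\tau}\d F|\le2\sup|F|$ for any path $F$. On the above event we therefore have, uniformly in $0\le s\le t\le T$,
\begin{equation}
U(s,t)=m(s,t)+X(s,t)+O(\log\Lambda),\qquad X(s,t)=o(K).
\end{equation}
Here $m$ and $X$ are obtained from $U$ by replacing $\d n$ with $\Lambda g\,\d t'$ and $\sqrt\Lambda\,\d S$, respectively.

{\bf Comparison with two diffusion neurons.} Choose $\varepsilon\to0$ so slowly that $\varepsilon K/\sqrt\Lambda\gg\log\Lambda$. Consider the two diffusion neurons with threshold $K$ and potentials $U^\pm=(1\pm\varepsilon/\sqrt\Lambda)m+X$. Whenever $U\ge K$ or $U^-\ge K$, we have $m\ge K/2$, and therefore $U^-\le U\le U^+$.

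It follows by induction that the spike times in $[0,T]$ satisfy $t_k^+\le t_k\le t_k^-$. Indeed,
\begin{equation}
U(t_k^+,t_{k+1})\ge U(t_k,t_{k+1})\ge K
\end{equation}
implies $U^+(t_k^+,t_{k+1})\ge K$, and so $t_{k+1}^+\le t_{k+1}$. Likewise, $U^-(t_k^-,t_{k+1}^-)=K$ implies $U(t_k,t_{k+1}^-)\ge U(t_k^-,t_{k+1}^-)\ge K$, and so $t_{k+1}\le t_{k+1}^-$. Thus $\nR^-\le\nR\le\nR^+$ on $[0,T]$, with probability tending to one.

By the Cameron--Martin formula, the laws of the two diffusion inputs are within $\varepsilon\sqrt T$ in total variation. So $\Pr(\nR^+(t)\ge k)-\Pr(\nR^-(t)\ge k)\to0$ for each $k$ and $t$. Combined with the ordering, this shows that $\nR\wedge k=\nR^-\wedge k$ at all observation times, with probability tending to one.

The neuron $U^-$ is a diffusion NERM at $\theta=0$, with $\xi=-w\varepsilon\sqrt\Lambda\,g$. Switch it off after $k$ spikes. Its mean count is then at most $rT+o(1)$, so by Theorem~\ref{th:2} its efficiency is at most $\psi(\sqrt y)+o(1)$. Its observed counts differ from those of the spiking neuron with probability at most $rT/k+o(1)$. Also $\tilde S-S(T)\to0$ in probability, and both variables have bounded fourth moments. Lemma~\ref{lem:3}, with $N\to\infty$ and then $k\to\infty$, proves (a).

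\subsection{An information-limiting input that approaches the bound}

{\bf Construction.} Let $u=1.4$ and $p=1-\Phi(u)=0.08075\ldots$. Take $r'<r$ and $c'<c$, close to $r$ and $c$, and set
\begin{equation}
y'=c'r'/\nu,\qquad b=\sqrt{y'/p}<1,\qquad\rho=r'/p,\qquad a=b/\rho .
\end{equation}
The gain is the sum of two independent parts. The first consists of rectangular volleys of mass $a$ and width $\tau/\Lambda$, at the times of a Poisson process of rate $\rho$. The second is a background $(1-b)\exp(\varepsilon Z'-\varepsilon^2/2)$, where now $\varepsilon=(\Lambda\tau)^{-1/2}$. The standard normal variable $Z'$ is redrawn on consecutive blocks of length $T$, which have a uniformly random offset.

This gain is stationary and has mean one. Its variance satisfies $\Var G(0,t)\le(\rho a^2+O(\varepsilon^2))t$, and $\rho a^2=c'/\nu$. So Eq.~(\ref{eq:c}) holds for large $N$. We choose
\begin{equation}
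K=(1-b)\Lambda\tau+\Lambda a+u\sqrt{\Lambda a}.
\end{equation}

{\bf Output.} The following statements hold with probability tending to one. The volleys are separated from one another, and from $0$ and $T$, by more than $\tau\log\Lambda$. Over such a gap, a potential of order $\Lambda$ decays to $O(1)$. The decay during a volley is also $O(1)$. The contribution of the background spikes to $U(0,t)$ is
\begin{equation}
(1-b)\Lambda\tau(1-e^{-t/\tau})+O\big(\sqrt{\Lambda\tau\log\Lambda}\big),
\end{equation}
uniformly on $[0,T]$. This follows from Bernstein's inequality on a grid of spacing $\Lambda^{-2}$, since $e^{t/\tau}$ times this contribution is nondecreasing. The error term is $o(\sqrt\Lambda)$.

Write the number of spikes in the $k$-th volley as $\Lambda a+\sqrt{\Lambda a}\,Z_k$. The $Z_k$ converge in law to independent standard normal variables. Fix $\delta>0$ and follow the volleys in order. No spike occurs before the first volley. If $Z_k<u-\delta$, the potential stays below $K$ until the next volley. If $Z_k>u+\delta$, the neuron fires during the volley, and the potential is then $o(\Lambda)$ until the next one.

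Letting $\delta\to0$, we find that $(\nR(T),\tilde S)$ converges in law to
\begin{equation}
\Big(\sum_{k\le\mathcal N}1_{\{Z_k>u\}},\ \ \sqrt a\sum_{k\le\mathcal N}Z_k+Z''\Big).
\end{equation}
Here $\mathcal N$ is Poisson with mean $\rho T$, and $Z''$ is an independent centered Gaussian variable. Since $\nR(T)\le n(T)/K$ has bounded moments of all orders, the first and second moments converge too. The mean and the variance of $\nR(T)$ both tend to $\rho pT=r'T$, so the design is admissible for large $N$. The covariance of $\nR(T)$ with $\tilde S$, which equals $\Lambda^{-1/2}\partial_\theta\E\,\nR(T)$, tends to $\rho T\sqrt a\,\varphi(u)$. Therefore
\begin{equation}
\eta_{\rm count}\to\frac{\rho a\,\varphi(u)^2}{p}=\frac{\varphi(u)^2}{p^{3/2}}\sqrt{y'}=(0.976\ldots)\sqrt{y'} .
\end{equation}
This exceeds $0.97\sqrt y$ when $y'$ is close to $y$.

{\bf Input.} Since $\lambda_i=\nu g$, the identity of the neuron that emits a spike carries no information. Tell an observer of the input the volley times, the block offset, and which spikes belong to volleys. This can only increase the Fisher information. The volley spikes carry information $b\Lambda T$.

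At most two background blocks meet $[0,T]$. In each, the law of the spikes depends on $\theta$ only through the Gaussian variable $\log(1+\theta)+\varepsilon Z'$, whose Fisher information is $\varepsilon^{-2}=\Lambda\tau$. Hence $J_{\rm in}\le b\Lambda T+2\Lambda\tau$. Since $b\le\sqrt{y/p}<3.52\sqrt y$ and $\tau\to0$, this proves (b).

\end{document}
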